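\documentclass[twocolumn,prl,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\an}[1]{\langle{#1}\rangle}
\newcommand{\A}{{\cal A}}
\newcommand{\erf}[1]{Eq.~(\ref{#1})}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Readout Times of Rapid-Measurement Feedback in Large Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feedback that reorders the eigenvalues of a monitored system is known to
speed up readout by a factor of order $d^2$ for a qudit and $n$ for $n$
qubits, as judged by the mean log-infidelity at long times. We ask how long
the same protocols take to reach an error probability $\epsilon\le1/4$ in a
large system, assuming ideal measurement, instantaneous feedback and a
completely mixed initial state. We prove that the qudit speed-up is of order
$d^{4/3}$, and find its exact limit as $\epsilon\to0$. For a large register
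the speed-up never exceeds $8$. At fixed $\epsilon$ the register protocol
takes a time asymptotic to $\ln^2 n$, in units where no feedback takes
$8\ln n$. To leading order, no protocol that permutes the logical basis is
slower.
\end{abstract}

\maketitle

A continuous measurement can be made to reveal the initial state of a system
sooner by permuting the measured basis while it runs. Combes, Wiseman and
Jacobs~\cite{CWJ} proposed two such protocols as locally optimal: L-ordering
for a $d$-level system, and H-ordering for a register of $n$ qubits. They
showed that these multiply the long-time decay rate of the mean
log-infidelity by factors of order $d^2$ and $n$, and their simulations for
$d\le5$ suggested that the average impurity obeys the same bounds. Random
open-loop permutations were later found to give the same
scalings~\cite{CWS,CDW}. Tilloy~\cite{Til} computed the exact rate for random
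permutations of a register, and nearly matched it with a simple
guess-and-check scheme. He also observed numerically that his scheme
approaches this rate only at extremely small infidelities, and called for a
finite-time analysis. The existing bounds for L- and H-ordering all take the
error to zero at fixed system size.

In this Letter we ask how long the two orderings take to read out a
\emph{large} system with a given error probability. For L-ordering we show
that the speed-up is of order $d^{4/3}$, not $d^2$. For H-ordering at fixed
error it tends to zero. In fact we find the longest readout time that any
permutation protocol can have on a large register, and show that H-ordering
attains it to leading order. It was known that different figures of merit can
favor different protocols~\cite{WR}, and that locally optimal feedback need
not be globally optimal~\cite{SJ}. Here a protocol designed for local
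optimality is asymptotically the worst possible. We finish with an ordering
that removes the defect.

We use the model of Ref.~\cite{CWJ}, with stochastic master
equation~\cite{JS}
\begin{equation*}
d\rho=\sum_\alpha 2\gamma\,dt\,{\cal D}[X_\alpha]\rho
+\sqrt{2\gamma}\,dW_\alpha\,{\cal H}[X_\alpha]\rho .
\end{equation*}
Here ${\cal D}[X]\rho=-\frac12[X,[X,\rho]]$ and
${\cal H}[X]\rho=X\rho+\rho X-2{\rm Tr}[X\rho]\rho$. The qudit has dimension
$N=d$ and one observable, with eigenvalues $0,\dots,d-1$. The register has
$N=2^n$, and $X_\alpha$ is $\sigma_z$ on qubit $\alpha$. Our units of time
are $1/(8\gamma)$ and $1/(32\gamma)$ respectively, and $\rho(0)=I/N$.

A \emph{protocol} is any nonanticipating, possibly randomized, rule of
instantaneous permutations. At each time it assigns the initial basis states
$i$ bijectively to positions $z_i$ in $\{0,\dots,d-1\}$ or $\{0,1\}^n$. The
state stays diagonal, and the posterior probability of $i$ obeys
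\begin{equation}\label{sde}
d\lambda_i=\lambda_i(z_i-m)\cdot dW,\qquad m=\sum_i\lambda_iz_i .
\end{equation}
Numerical subscripts and the subscripts $j,k$ refer to rank, so that
$\lambda_1\ge\dots\ge\lambda_N$. An \emph{ordering} keeps the state of rank
$j$ at a position $a_j$. After a reflection, L-ordering is $a_1=d-1$ and
$a_j=j-2$ for $j\ge2$. H-ordering has $a_1=11\dots1$, and $a_2,a_3,\dots$
list the other strings by increasing Hamming weight. Strings of equal weight
may be listed in any way, even adaptively.

Our results hold for every weak solution of \erf{sde} with these rules. Such
solutions arise as limits of ever more frequent re-sorting. Indeed, the
coefficients of $\ln\lambda$ are bounded, which gives tightness. In any
limit, each $\ln(\lambda_i/\lambda_{i'})$ has quadratic variation growing at
rate at least $1$. Ties therefore occupy zero time~\cite{RY}, and the limit
solves \erf{sde}.

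The weakness of both orderings is that they separate the leading candidate
from its rivals by packing the rivals together. Entropy is lost at a rate
equal to half the variance of the position. If $k$ candidates are equally
likely, L-ordering gives a variance of roughly $d^2/k+k^2/12$, which is only
of order $d^{4/3}$ when $k\approx d^{2/3}$. H-ordering packs the rivals into
a Hamming ball, which has asymptotically the least variance possible for its
entropy. The main task below is to show that the system cannot bypass these
bottlenecks.

Let $\Delta=1-\lambda_1$, so that $\an\Delta$ is the error probability of the
best guess of the initial state. Let $\tau$ be the first time at which
$\an\Delta\le\epsilon$, and $T$ the random first time at which
$\Delta\le\epsilon$. We always take $0<\epsilon\le1/4$. The letters $c,C$
denote positive absolute constants that may change from line to line, and
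$\asymp$ means equality up to such factors.

With no feedback (nfb), $\an\Delta$ is $2(1-1/d)Q(\sqrt t/2)$ for the qudit
and $1-[1-Q(\sqrt t/2)]^n$ for the register, where $Q$ is the standard
Gaussian tail. For the qudit, therefore,
$\tau_{\rm nfb}\asymp\ln(1/\epsilon)$, with
$\tau_{\rm nfb}\sim8\ln(1/\epsilon)$ as $\epsilon\to0$. For the register,
\begin{equation}\label{nfb}
\tau_{\rm nfb}\le8\ln(n/\epsilon),\qquad
\an T_{\rm nfb}\le8\ln(n/\epsilon)+8 .
\end{equation}
The first bound is asymptotically exact as $n/\epsilon\to\infty$. The second
follows from ${\rm P}(T>t)\le\an{\Delta(t)}/\epsilon$, and holds for the
qudit with $n$ replaced by $1$.

We need three tools. The first is the drift $\A f$, the coefficient of $dt$
in $df$, of a norm of $\lambda$. If $f(t,\lambda)$ is smooth and homogeneous
of degree one in $\lambda$, then
\begin{equation}\label{gen}
\A f=\partial_tf+\tfrac12\sum_{i,i'}\lambda_i\lambda_{i'}
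(z_i-v)\cdot(z_{i'}-v)\,\partial_i\partial_{i'}f
\end{equation}
for \emph{any} vector $v$, because
$\sum_i\lambda_i\partial_i\partial_{i'}f=0$. For a distribution $p$ on the
states, let $S(p)$ be its Shannon entropy and $V(p)$ the variance of $z$,
summed over coordinates. For $s=s(t)<1$ put $q=1/(1-s)$,
$Z_s=(\sum_i\lambda_i^q)^{1/q}$ and $p_i=(\lambda_i/Z_s)^q$. Then \erf{gen}
gives
\begin{equation}\label{norm}
\A Z_s=Z_s\left[\tfrac12sq\,V(p)-\dot s\,S(p)\right].
\end{equation}
These norms are those of Gallager's and Arimoto's coding bounds~\cite{GA}.
Varying the exponent in time is the device of Gross~\cite{Gro}.

For $r>0$ write $Y_r=Z_{-r}$, so that $\lambda_j=Y_r\,p_j^{1+r}$. Then
\begin{equation}\label{ari}
\sum_jj^r\lambda_j\le Y_r\le e^{rS(p)} .
\end{equation}
The first inequality is Arikan's~\cite{Ari} and follows from $p_j\le1/j$. The
second is Jensen's inequality. For $Y\equiv Y_1$ we have $1/Y=\sum_jp_j^2$,
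which lies between $p_1^2$ and $p_1$. With $\eta=1-1/Y$ this gives
\begin{equation}\label{eta}
Yp_1\ge1,\qquad 1-p_1\ge\eta/2,\qquad \Delta\le\eta .
\end{equation}

The second tool bounds the error caused by a lasting tie among $k$
candidates. Ties among three messages play this role in the feedback coding
theory of Berlekamp and Zigangirov~\cite{BZ}, and sums of ranked coordinates
are standard for rank-based diffusions~\cite{BFK}.

\begin{lemma}
Consider an ordering for which $a_1$, $a_2$ and the set $\{a_1,\dots,a_k\}$
are fixed, with $k\ge2$. Let $v$ and $V_k$ be the mean and variance of the
uniform distribution on this set, and suppose $|a_1-v|\ge|a_2-v|$. From any
initial state of full rank,
\begin{equation}\label{crowd}
\an{\Delta(t)}\ge\frac{k\lambda_k(0)}2
\exp\left[-\frac{V_kt}2-\frac{|a_1-a_2|\sqrt t}k\right].
\end{equation}
\end{lemma}

\begin{proof}
Put $dB=dW+(m-v)dt$, $x_i(0)=\ln\lambda_i(0)$ and
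$dx_i=(z_i-v)\cdot dB-\frac12|z_i-v|^2dt$. Then $\lambda_i\propto e^{x_i}$.
By Girsanov's theorem, $B$ is a Wiener process under a measure relative to
which the physical one has density $\sum_ie^{x_i}$. Writing ${\rm E}$ for its
expectation, $\an\Delta={\rm E}\sum_{j\ge2}e^{x_j}$.

The sum $\Sigma_k$ of the $k$ largest $x_i$ is a maximum of finitely many
semimartingales. By Tanaka's formula~\cite{RY},
\begin{equation*}
d\Sigma_k=\sum_{j\le k}\left[(a_j-v)\cdot dB-\tfrac12|a_j-v|^2dt\right]
+d\Lambda_k ,
\end{equation*}
where $\Lambda_k$ is nondecreasing and grows only when $x_k=x_{k+1}$. Our
choice of $v$ cancels the noise, so $\Sigma_k(t)\ge\Sigma_k(0)-kV_kt/2$.

The same formula applies to $\Sigma_1$ and $\Sigma_2$, and hence to the gap
$g=x_1-x_2=2\Sigma_1-\Sigma_2$. Since $g\,d\Lambda_1=0$ and
$|a_1-v|\ge|a_2-v|$, the process $g^2-|a_1-a_2|^2t$ is a supermartingale.
Thus ${\rm E}g(t)\le g(0)+|a_1-a_2|\sqrt t$. Finally,
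\begin{equation*}
2\sum_{j\ge2}e^{x_j}\ge e^{x_2}+\sum_{j=2}^ke^{x_j}\ge k\,e^{(\Sigma_k-g)/k}.
\end{equation*}
Apply Jensen's inequality and $\Sigma_k(0)-g(0)\ge k\ln\lambda_k(0)$.
\end{proof}

The third tool shows that the leading probabilities stay small.
Equation~(\ref{norm}) cannot do this, because $p$ may concentrate on the
leader, which is measured very strongly. We therefore modify the norm so that
no state contributes more than a fraction $1/J$ of the weight in its drift.
For $0<s\le1/2$ and an integer $1\le J<N$, define
\begin{equation}\label{F}
F=\min_{\theta>0}\Big\{J\theta+
\sum_i\big[(\theta^q+\lambda_i^q)^{1/q}-\theta\big]\Big\}.
\end{equation}

\begin{lemma}
We have $F\ge\lambda_1+\dots+\lambda_J$ and $F\ge Z_s$. At the completely
mixed state, $F\le2(J/N)^s$. If $\dot s\ge0$, then for any ordering and any
$v$,
\begin{equation}\label{AF}
\A F\le\sum_jw_j\left[\tfrac12sq\,|a_j-v|^2-\dot s\ln_+(sj/J)\right],
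\end{equation}
where $\ln_+=\max(\ln,0)$ and the weights $w_j\ge0$ satisfy
\begin{equation}\label{w}
\sum_jw_j\le F,\quad w_j\le F/J,\quad w_j\le2\lambda_j(J/j)^s .
\end{equation}
\end{lemma}

\begin{proof}
The summands in \erf{F} are nonnegative, and keeping the first $J$ gives the
first claim. The second holds because $x\mapsto(\theta^q+x)^{1/q}-\theta$ is
subadditive.

Put $R_i=(\theta^q+\lambda_i^q)^{1/q}$ and $\pi_i=(\lambda_i/R_i)^q$. The
function minimized has positive second derivative in $\theta$, and its slope
runs from $J-N<0$ to $J$. So $F$ is smooth, and at the minimum
$\sum_i[1-(1-\pi_i)^s]=J$. As $1-(1-\pi)^s\ge s\pi$, we get
$\pi_j\le J/(sj)$, and so $\pi_j^s\le2(J/j)^s$. Since $F$ is homogeneous and
$\partial_iF=\pi_i^s$, we have $F=\sum_i\lambda_i\pi_i^s$, which gives the
third claim. Now set
\begin{equation*}
w_i=R_i\pi_i(1-\pi_i)=\lambda_i\pi_i^s(1-\pi_i)=\theta\pi_i(1-\pi_i)^s .
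\end{equation*}
These expressions and $F\ge J\theta$ give \erf{w}.

Freezing $\theta$ gives a function that touches $F$ from above, so its
Hessian dominates that of $F$. That Hessian is diagonal, with entries
$sq\,w_i/\lambda_i^2$. Also $\partial_sF=-\sum_iR_ih(\pi_i)$, where $h$ is
the binary entropy, and $R_ih(\pi_i)\ge w_i\ln(1/\pi_i)$. Substituting in
\erf{gen} proves \erf{AF}.
\end{proof}

We can now treat the qudit. Under L-ordering the first $k$ positions have
mean at most $(d-1)/2$, so Lemma 1 applies, with
\begin{equation}\label{Vk}
V_k=\frac{(k-1)(k-2)}{12}+\frac{(k-1)(d-k/2)^2}{k^2}.
\end{equation}

\begin{theo}
For all sufficiently large $d$ and all $\epsilon\le1/4$, L-ordering has
\begin{align}
\tau_{\rm L}&\asymp d^{-4/3}\ln(1/\epsilon),\label{tauL}\\
\an T_{\rm L}&\asymp d^{-4/3}+d^{-2}\ln(1/\epsilon).\label{TL}
\end{align}
For every $d\ge2$,
\begin{equation}\label{exact}
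\lim_{\epsilon\to0}\tau_{\rm nfb}/\tau_{\rm L}=4\min_{2\le k\le d}V_k ,
\end{equation}
which is asymptotic to $(6d^2)^{2/3}$ as $d\to\infty$.
\end{theo}

\begin{proof}
We begin with the upper bounds. When $p_j$ is nonincreasing, the ranks
$j\ge2$ have mean position at most $(d-2)/2$. Hence
$V(p)\ge p_1(1-p_1)d^2/4$. Any distribution on the integers also
obeys~\cite{CT}
\begin{equation}\label{mas}
V(p)\ge e^{2S(p)}/(2\pi e)-1/12 .
\end{equation}
Put $K=d^{2/3}$. Since $\A Y=-YV(p)/4$, Eqs.~(\ref{ari}) and (\ref{eta}) give
$\A Y\le-d^2\eta/32$ always, and $\A Y\le-Y^3/120$ for $Y\ge2$. Thus
$\A Y\le-c(K+Y)^3$ for $Y\ge2$.

The functions $\eta$, $\ln\eta$ and $G=(Y-1)/(K+Y)\le\eta$ are concave and
increasing in $Y$, so their drifts are never positive. For $Y\le2$ we have
$\A\eta\le-cd^2\eta$ and $\A\ln\eta\le-cd^2$. For $Y\ge2$ we have
$\A G\le-cK^2$. Therefore
\begin{gather*}
\A(\eta+G)\le-cK^2(\eta+G),\\
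\A(d^{-2}\ln\eta+K^{-2}G)\le-c .
\end{gather*}
The first inequality gives $\an\Delta\le2e^{-cK^2t}$, and hence the upper
bound in \erf{tauL}. The second gives that in \erf{TL} by optional stopping,
since $\eta\ge\epsilon$ until time $T$.

For the lower bounds, Eqs.~(\ref{norm}), (\ref{ari}), (\ref{mas}) and
Jensen's inequality show that $y=\an{Y_{3/2}}$ obeys
$\dot y\le-cy^{7/3}+Cy$. Consequently
\begin{equation}\label{mom}
\Big\langle\sum_jj^{3/2}\lambda_j\Big\rangle\le Ct^{-3/4}\qquad(0<t\le1).
\end{equation}
Use Lemma 2 with $s=1/2$, $v=0$ and $J=k=\lceil K\rceil$. It gives
$\A F\le d^2F/(2k)+k^{1/2}\sum_jj^{3/2}\lambda_j$. For a stopping time
$\sigma\le t\le1$, then,
\begin{equation*}
\an{F(\sigma)}\le e^{d^2t/(2k)}\big[2(k/d)^{1/2}+Ck^{1/2}t^{1/4}\big].
\end{equation*}
For large $d$ this is at most $1/16$ at $t_0=c_0K^{-2}$, with $c_0$ a small
constant. Hence $\tau_{\rm L}\ge t_0$ and ${\rm P}(T\le t_0)\le1/12$.

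By \erf{mom}, there is a constant $C_0$ such that the mean mass beyond rank
$C_0k$ at time $t_0$ is also at most $1/16$. With probability at least $1/2$,
this mass and that of the first $k$ ranks are each at most $1/4$. On that
event $\lambda_k\ge1/(2C_0k)$. As $V_k\le CK^2$, Lemma 1 applied from $t_0$
gives $\an{\Delta(t_0+t)}\ge ce^{-CK^2t}$. This completes \erf{tauL}.

The impurity $L=\sum_{i\ne i'}\lambda_i\lambda_{i'}$ starts at $1-1/d$ and
satisfies $\Delta\le L\le2\Delta$. Equation~(\ref{sde}) gives
$\A\ln L\ge-3d^2$, so $\an T\ge\ln[1/(4\epsilon)]/(3d^2)$. Together with
$\an T\ge11t_0/12$, this completes \erf{TL}.

Finally fix $d$. Lemma 1, applied from time zero, shows that the decay rate
of $\an\Delta$ is at most $\min_kV_k/2$. For the converse take $0<\beta<1$
and
\begin{equation*}
E=\Big[\sum_{i<i'}(\lambda_i\lambda_{i'})^{\beta/2}\Big]^{1/\beta}
\ge\lambda_2\ge\Delta/d .
\end{equation*}
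Draw a pair with probability proportional to its term in this sum, and let
$p$ be the law of a uniformly chosen member of the pair. Equation~(\ref{gen})
gives $\A E=\frac12E[\beta V'-V(p)]$, where $V'\le V(p)$ is the variance of
the midpoint of the pair.

Here $p_j$ is nonincreasing and $p_1\le1/2$. The extreme points of this set
of distributions are of two kinds, each indexed by $2\le k\le d$. The first
is uniform on the first $k$ ranks and has variance $V_k$. The second has
$p_1=1/2$, is uniform on ranks $2,\dots,k$, and has variance
\begin{equation*}
V_k+(k-2)^2\left[\frac{(d-k/2)^2}{4k^2}-\frac1{24}\right]\ge V_k .
\end{equation*}
Variance is concave in $p$, so $V(p)\ge\min_kV_k$. Letting $\beta\to0$ shows
that the decay rate is exactly $\min_kV_k/2$, against $1/8$ without feedback.
For large $d$ the minimum is at $k\sim(6d^2)^{1/3}$, where $4V_k\sim k^2$.
\end{proof}

Because $\Delta\le L\le2\Delta$, \erf{exact} is also the asymptotic speed-up
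for the average impurity. For $d=3,4,5$ it equals $8/3$, $5$ and $8$. These
values lie between $(d/2)^2$ and $(d-1)^2$, as the simulations of
Ref.~\cite{CWJ} indicated. The pattern does not persist: at $d=18$ the choice
$k=12$ gives $242/3<(d/2)^2$. For the mean time, \erf{TL} shows that a
speed-up of order $d^2$ requires $\ln(1/\epsilon)\ge cd^{2/3}$.

We now turn to the register, and first ask how slow a protocol can be. For
$u\ge0$ define
\begin{equation*}
\delta=\frac1{1+e^u},\qquad b(u)=nh(\delta),\qquad\nu(u)=n\delta(1-\delta).
\end{equation*}
Thus $b$ and $\nu$ are the entropy and variance of $n$ independent bits at
inverse temperature $u$. From $h(\delta)=u\delta+\ln(1+e^{-u})$ we have
\begin{equation}\label{b}
b'=-u\nu\ge-b,\qquad \frac12\le\frac{b(u)}{n(1+u)e^{-u}}\le1 .
\end{equation}

\begin{theo}
Every protocol on $n\ge4$ qubits satisfies
\begin{gather}
\an{S(\lambda(t))}\le b(\sqrt t),\label{env}\\
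\tau,\ \an T\le\ln^2n+8\ln(1/\epsilon)+C\ln n .\label{univ}
\end{gather}
\end{theo}

\begin{proof}
As a function of its entropy, the variance of a bit has slope
$\tanh(u/2)/u$. It is therefore increasing and convex. Summing its tangent
inequality over the bits, and using subadditivity of entropy, gives
\begin{equation}\label{tan}
V(p)\ge\nu(u)+\frac{\tanh(u/2)}u\,[S(p)-b(u)]
\end{equation}
for all $p$ and $u$. By \erf{sde}, $\A S(\lambda)=-V(\lambda)/2$. Take
$u=\sqrt t$, so that $\dot b=-\nu/2$. Then $y=\an{S(\lambda)}-b$ obeys
$\dot y\le-y\tanh(u/2)/(2u)$ and $y(0)=0$. This proves \erf{env}.

Next take $r=1/\nu(u)=(4/n)\cosh^2(u/2)$, and let $u$ increase from zero with
$dt=2(1+r)u\,du$. Then $dr/du=r\tanh(u/2)$. When \erf{tan} is inserted in
\erf{norm} the entropy terms cancel, leaving $\A Y_r\le Y_r\,d(rb)/dt$. Hence
$\an{Y_r}\le e^{rb}$.

The value $r=1$ is reached at a point $u_1$ with $n-3\le e^{u_1}\le n$, where
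$b\le C\ln n$. The time is then
$t_1=u_1^2+2\int_0^{u_1}ru\,du\le\ln^2n+C\ln n$. From then on keep $r=1$.
Distinct positions are at least a unit apart, so
$V(p)\ge(1-\sum_ip_i^2)/2=\eta/2$ and $\A Y\le-(Y-1)/8$. Thus
$\an{\Delta(t)}\le n^Ce^{-(t-t_1)/8}$ for $t\ge t_1$. Both bounds in
\erf{univ} follow as in \erf{nfb}.
\end{proof}

The coefficient $8$ in the bound on $\tau$ cannot be lowered, as the case of
no feedback shows. Our main result is that H-ordering attains both the entropy
bound and the term $\ln^2n$.

\begin{theo}
Let $n$ be sufficiently large. Under H-ordering, for $t\le\ln^2n$,
\begin{equation}\label{SH}
\an{S(\lambda(t))}\ge b(\sqrt t)-5\,b(\sqrt t)^{1/2}\ln n .
\end{equation}
The probability of a correct guess is at most $n^{-3}$ for
$t\le(\ln n-7)^2$. For all $\epsilon\le1/4$,
\begin{align}
\tau_{\rm H}&\ge\ln^2n+\ln(1/\epsilon)-C\ln n,\label{tauH}\\
\an T_{\rm H}&\ge\ln^2n-C\ln n .\label{TH}
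\end{align}
\end{theo}

\begin{proof}
Let $\ell_j=|a_j|^2$ be the Hamming weight at rank $j\ge2$. If
$1\le\ell_j\le n/2$, the standard binomial estimate~\cite{CT} gives
$j\ge\binom n{\ell_j-1}\ge n^{-3}e^{nh(\ell_j/n)}$. If $\ell_j>n/2$, then
$j\ge2^{n-1}$. Given $u$, call a rank $j\ge2$ \emph{near} if
$\ln(n^3j)<b(u)$, and \emph{far} otherwise. By these estimates and the
concavity of $h$, near ranks satisfy
\begin{equation}\label{near}
\ell_j\le(n\delta/b)\ln(n^3j)\le n\delta .
\end{equation}

Use Lemma 2 with $J=n^2$ and $v\in[0,1]^n$. Every bracket in \erf{AF} is at
most $n/2$. By \erf{w}, the leader contributes at most $F/n$, and far ranks
have $w_j\le2n^{5/2}e^{-sb}\lambda_j$. Therefore
\begin{align}
\A F\le{}&F/n+n^{7/2}e^{-sb}\label{master}\\
&+\sum_{j\ {\rm near}}w_j
\left[\tfrac12sq|a_j-v|^2-\dot s\ln(sj/n^2)\right].\nonumber
\end{align}
We use this twice. In both cases $u$ starts at zero, and initially
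$F\le2ne^{-sb}$.

For the entropy, keep $s$ constant and take $u=\sqrt{qt}$ and
$v=(\delta,\dots,\delta)$. Near ranks have
$|a_j-v|^2=(1-2\delta)\ell_j+n\delta^2\le\nu$. The sum in \erf{master} is
thus at most $sq\nu F/2=-s\dot bF$. Integrating gives $\an F\le n^4e^{-sb}$
for $t\le\ln^2n$. Since $F\ge Z_s\ge e^{-sS(\lambda)}$, Jensen's inequality
yields
\begin{equation*}
\an{S(\lambda(t))}\ge b(\sqrt{qt})-(4/s)\ln n .
\end{equation*}
Also $\sqrt q\le1+s$, so \erf{b} gives
$b(\sqrt{qt})\ge(1-s\ln n)\,b(\sqrt t)$. For each final time $t$ choose
$s=b(\sqrt t)^{-1/2}$, which is at most $1/2$ for large $n$. This proves
\erf{SH}.

For the readout time, take $v=0$ and $s=10\ln n/b(u)$, so that
$e^{-sb}=n^{-10}$. Let $u$ increase according to
\begin{equation}\label{clock}
dt=2(1-s)(1-\delta)u\,du ,
\end{equation}
which makes $\dot s=sqn\delta/(2b)$. Stop at the point $u_*$, and time $t_*$,
where $s=1/2$. For large $n$, \erf{b} gives $\ln n-4\le u_*\le\ln n$ and
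$s(u_*-x)\le(1+x)e^{-x}$. Thus $\int s\,du\le2$, while $\int u\delta\,du\le1$.
It follows that
\begin{equation*}
\ln^2n\ge t_*\ge u_*^2-4u_*-2\ge(\ln n-7)^2 .
\end{equation*}

By \erf{near}, near ranks have $sq\ell_j/2\le\dot s\ln(n^3j)$. The dependence
on $j$ in \erf{master} then cancels, and the sum is at most
$\dot s\ln(n^5/s)F$. The time integral of this coefficient is at most
$\frac52\ln n+1$. For every stopping time $\sigma\le t_*$ we obtain
\begin{equation*}
\an{F(\sigma)}\le Cn^{5/2}(2n+n^{7/2}t_*)\,n^{-10}\le n^{-3}.
\end{equation*}
This bounds the probability $\an{\lambda_1}$ of a correct guess. It also
gives ${\rm P}(T\le t_*)\le2n^{-3}$, and so \erf{TH}.

At time $t_*$, \erf{env} gives $\an{S(\lambda)}\le C\ln n$. So with
probability at least $1/2$ we have both $S(\lambda)\le C\ln n$ and
$F\le1/2$. On this event at least half the mass lies beyond rank $k=n+2$.
Hence $S(\lambda)\ge\frac12\ln(1/\lambda_k)$, and $\lambda_k\ge n^{-C}$.

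The first $k$ positions are $11\dots1$ and the strings of weight at most one.
Their mean is $2/(n+2)$ in each coordinate, and
\begin{equation}\label{VH}
V_{n+2}=2n^2/(n+2)^2\le2-2/n .
\end{equation}
Apply Lemma 1 from $t_*$, noting that $\sqrt{nt}/k\le t/n+1/4$. It gives
$\an{\Delta(t_*+t)}\ge n^{-C}e^{-t}$. Together with $\tau_{\rm H}\ge t_*$,
this proves \erf{tauH}.
\end{proof}

Theorems 2 and 3 give, at fixed $\epsilon$,
\begin{equation}
\tau_{\rm H},\ \an T_{\rm H}=\ln^2n+O(\ln n),\qquad
\frac{\tau_{\rm nfb}}{\tau_{\rm H}}\sim\frac8{\ln n}.
\end{equation}
No protocol is slower by more than $O(\ln n)$. Demanding a smaller error does
not restore the factor $n$. By Eqs.~(\ref{nfb}) and (\ref{tauH}),
$\tau_{\rm nfb}/\tau_{\rm H}\le8$ for large $n$ and all $\epsilon\le1/4$. For
every fixed $n\ge2$, Lemma 1 and \erf{VH} also give
\begin{equation}
\limsup_{\epsilon\to0}\tau_{\rm nfb}/\tau_{\rm H}\le8n^2/(n+2)^2 .
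\end{equation}
These statements are consistent with the bounds of Ref.~\cite{CWJ}, which
concern $\an{\ln\Delta}$. However, by Eqs.~(\ref{nfb}) and (\ref{TH}), a
speed-up of order $n$ in the mean time requires
$\ln(1/\epsilon)\ge cn\ln^2n$.

The bottlenecks disappear if the rivals are separated from each other. Call
an ordering of the register \emph{antipodal} if $a_{2j}$ is the bitwise
complement of $a_{2j-1}$ for every $j$. For the qudit we use this name for
the sequence $0,d-1,1,d-2,\dots$. The next result is what the random-coding
bounds~\cite{GA} lead one to expect. The point is that a fixed ordering
achieves it.

\begin{theo}
Fix $\epsilon\le1/4$. Antipodal ordering has $\tau\to8\ln2$ as $n\to\infty$,
and $\tau\asymp d^{-2}\ln d$ for large $d$. No protocol achieves a smaller
limit in the first case, or a smaller order in the second.
\end{theo}

\begin{proof}
On the register, the mean position under $p$ lies within
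$\frac12\sqrt n\sum_j(p_{2j-1}-p_{2j})\le\frac12\sqrt n\,p_1$ of the center
of the cube. So $V(p)\ge n(1-p_1^2)/4$. For $0<r\le1$ we have
$p_1^2\le1/Y_r$, and \erf{norm} gives $\A Y_r\le-rn(Y_r-1)/[8(1+r)]$. By
\erf{ari},
\begin{equation*}
(2^r-1)\an\Delta\le\exp\left\{-rn\left[\frac t{8(1+r)}-\ln2\right]\right\}.
\end{equation*}
Conversely, every protocol has $V(p)\le n/4$, so
$\an{\lambda_1}\le\an{Z_s}\le\exp[sn(qt/8-\ln2)]$ for $0<s<1$. Now take $r$
and $s$ small.

On the qudit, the first $k\ge2$ positions form two clusters. Each holds at
least a third of them, and their means are at least $d/2$ apart, so
$V_k\ge d^2/18$. A nonincreasing $p$ is a mixture of the uniform
distributions on the first $k$ ranks, with weight at most $p_1$ on $k=1$.
Hence $V(p)\ge(1-p_1)d^2/18$, and Eqs.~(\ref{norm}) and (\ref{eta}) give
$\an\Delta\le d\,e^{-d^2t/144}$. Conversely, every protocol has
$V(p)\le d^2/4$, so $\an{\lambda_1}\le\an{Z_{1/2}}\le d^{-1/2}e^{d^2t/8}$.
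\end{proof}

In summary, for ideal readout of a large system at fixed error, L-ordering
gives a speed-up of order $d^{4/3}$, where $d^2/\ln d$ is possible. The
readout times of permutation protocols on a large register range from
$8\ln2$ to $\ln^2n$. Doing nothing takes $8\ln n$, and H-ordering lies at the
slow end. The leading terms $\ln^2n$ and $8\ln n$ cross only near $n=3000$,
so the slowdown does not conflict with simulations of a few qubits. We have
not determined the actual crossover size, the constant in \erf{tauL} at fixed
$\epsilon$, or the best coefficient of $\ln(1/\epsilon)$ in \erf{tauH}.

\end{document}
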